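# On the Feature Suppression Threshold for Local Minima of the Contrastive Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a label shared by two views erases every other feature from a contrastive representation. The objective is the InfoNCE loss
$$
L(f)=\mathbb E\Big[\log\Big(1+\sum_{j=1}^M e^{\langle f(X),\,f(X_j)-f(X_0)\rangle/\tau}\Big)\Big],\qquad f:\mathcal X\to\mathbb S^{d-1},
$$
where $(X,X_0)$ is a positive pair and $X_1,\dots,X_M$ are negatives. Suppose the label takes $N$ equally likely values and the augmentation has spectral gap $\gamma$ given the label. We find an explicit threshold, located at $N\asymp e^{1/\tau}(1-\gamma)/\gamma$ for every $M$. Above it, every second-order stationary point is exactly a function of the label. Below it, none is. The embedding dimension need only be of order $\tau^{-3}$, however large $N$ and $\mathcal X$ are.

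Consequently, above the threshold, gradient flow discards all other features from almost every initialization. The main inequality also shows that, for arbitrary positive pairs, every local minimum is within $O(1/(\tau^2d))$ of the optimum.

## 1 Introduction

Contrastive learning starts from pairs of augmented views of the same datum. It seeks an encoder $f$ that places the two views close together on a sphere and far from unrelated views. The standard objective is the InfoNCE loss above (van den Oord et al., 2018). One hopes that $f$ will retain whatever the two views have in common.

Chen et al. (2021) showed how badly this can fail. They appended a few random bits to each image, identical in both views, and found that the bits could fully prevent the learning of image features. They posed this *feature suppression* as an open challenge. Later theory shows that suppressing solutions exist, among the global minima (Robinson et al., 2021) or the stationary points (Li et al., 2023), and that a minimum-norm rule selects them in linear models (Xue et al., 2023). This leaves two questions. Must training arrive at a suppressing solution, even if it starts from an encoder that has learned the other features? If so, how many bits does it take?

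This paper answers both questions for unrestricted encoders. The difficulty is nonconvexity. The loss is convex in the Gram matrix of $f$, but the usual arguments that exploit this require $d$ to exceed the number $N$ of label values. Here $N$ is exponential in the number of bits. When $d\ll N$, even placing the labels on the sphere is a packing problem whose local minima we cannot describe. We show that one can nevertheless decide whether those minima retain anything beyond the label.

Our setting covers two standard models.

**Shared bits.** A view is $X=(B,Z)$. The label $B$ is uniform, common to both views, and independent of the pair of images $(Z,Z_0)$. The question is whether $f$ depends on $Z$.

**Class labels.** The two views are independent draws from the same class, as in supervised contrastive learning. The question is whether each class collapses to a point.

For a concrete case, let $Z$ be one uniform bit on which the two views agree with probability $0.9$, so that $\gamma=0.2$. At low temperature, the threshold lies asymptotically between $2e^{1/\tau}$ and $4e^{1/\tau}$ label values, depending on $M$. Beyond it, no local minimum contains any information about $Z$. Enlarging the embedding or the batch does not restore that information.

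Section 2 fixes the model, and Section 3 states the threshold. Section 4 proves a comparison inequality for arbitrary data. Section 5 derives the threshold from it. Section 6 draws consequences for training, and Section 7 discusses earlier work.

### 1.1 Notation

| Symbol | Meaning |
|---|---|
| $s$ | the inverse temperature $1/\tau$ |
| $G^f(x,x')$ | the Gram kernel $\langle f(x),f(x')\rangle$ |
| $H_j$ | $H(X,X_j)$, for a kernel $H$ and $0\le j\le M$ |
| $\pi^f_j$ | the softmax weight $e^{sG^f_j}/\sum_{i=0}^Me^{sG^f_i}$ |
| $\sum_j$ | a sum over the negatives $j=1,\dots,M$ |
| $\lambda$ | $(2s^2+s/2)/(d-1)$ |

We drop the superscript $f$ when the encoder is clear.

## 2 Problem Setup

Let $\mathcal X$ be a finite set of views, of arbitrary size. The anchor $X$ has a law $\mu$ of full support, and $X_0$ is its positive partner. The negatives $X_1,\dots,X_M$ are drawn from $\mu$, independently of each other and of $(X,X_0)$. An encoder is any map $f:\mathcal X\to\mathbb S^{d-1}$ with $d\ge2$. Its loss is
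$$
L(f)=\mathbb E\Big[\log\sum_{i=0}^Me^{sG_i}-sG_0\Big].
$$
We also allow $M=\infty$, by which we mean the limiting objective of Wang and Isola (2020):
$$
L(f)=\mathbb E\Big[\log\sum_{x'}\mu(x')e^{sG(X,x')}-sG_0\Big].
$$
The proofs in the main text are written for finite $M$. Appendix A treats $M=\infty$.

**Definition 1 (Stable encoder).** A tangent field at $f$ is a map $v:\mathcal X\to\mathbb R^d$ with $v(x)\perp f(x)$. Put $f_\epsilon=(f+\epsilon v)/\|f+\epsilon v\|$, normalized pointwise. We call $f$ *stable* if, for every tangent field, $\epsilon\mapsto L(f_\epsilon)$ has zero first derivative and nonnegative second derivative at $0$.

The stable encoders are thus the second-order stationary points. They include all local minimizers.

**Assumption 1.** The set $\mathcal X$ is partitioned into $N\ge2$ classes $\mathcal X_1,\dots,\mathcal X_N$ with $\mu(\mathcal X_b)=1/N$. The positive $X_0$ has law $\mu$ and belongs to the class of $X$.

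**Assumption 2.** The temperature satisfies $\tau\le1$.

*Remark.* Assumption 1 does not require a product structure, and the classes may differ from one another. Assumption 2 simplifies the constants. It gives $\lambda\le5s^2/d$.

Write $\mathbb E_b$ and $\mathrm{Var}_b$ for expectation and variance given $X\in\mathcal X_b$.

**Definition 2 (Gap).** The gap $\gamma_b$ is the largest number in $[0,1]$ such that
$$
\tfrac12\,\mathbb E_b\big[(h(X)-h(X_0))^2\big]\ge\gamma_b\,\mathrm{Var}_b(h(X))\quad\text{for all }h:\mathcal X_b\to\mathbb R .
$$
Set $\gamma_-=\min_b\gamma_b$ and $\gamma_+=\max_b\gamma_b$.

A small gap means that some feature other than the label is highly correlated across views. In the shared-bits model all gaps have a common value $\gamma$. In the class-label model they equal $1$.

## 3 Main Results

The threshold is expressed through the *orthogonal code* $f^*$, which sends class $b$ to the basis vector $e_b\in\mathbb R^N$. This encoder is only a reference, since it is not feasible when $d<N$. Denote its loss, Gram kernel and softmax weights by $\ell^*$, $G^*$ and $\pi^*$. With $K\sim\mathrm{Bin}(M,1/N)$ and $R^*=(M-K)e^{-s}$, define
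$$
\alpha^*=\mathbb E\frac{K+R^*}{1+K+R^*},\qquad \beta^*=\mathbb E\frac{K}{1+K+R^*},\qquad \gamma^*=\frac{\beta^*}{\alpha^*}.
$$
Here $\alpha^*$ is the expected weight of all negatives, and $\beta^*$ is that of the negatives in the anchor's class. For $M=\infty$, set $\alpha^*=1$ and $\beta^*=\gamma^*=e^s/(e^s+N-1)$.

**Theorem 1A.** *Suppose Assumptions 1 and 2 hold. Let $1\le M\le\infty$, $\delta\in(0,1]$ and $c_0=2\cdot10^4$. If $d\ge c_0(s/\delta)^3$, $N\ge c_0(s/\delta)^2$ and*
$$
\gamma_-\ \ge\ (1+\delta)\gamma^*+\frac{c_0s^2}{d},
$$
*then every stable encoder is constant on every class.*

*Remark.* The conclusion is exact, and the required dimension does not grow with $N$, $M$ or $|\mathcal X|$. Some condition on $d$ is necessary. For $d=2$, Appendix B gives local minima that are injective on every class, although $\gamma=1/4$ and $\gamma^*\to0$.

The next result shows that $\gamma^*$ is the correct threshold.

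**Theorem 1B.** *Suppose Assumptions 1 and 2 hold. Let $1\le M\le\infty$ and $\gamma_+<\gamma^*$. For every stable encoder, the fraction $\kappa$ of classes on which it is not constant satisfies*
$$
\kappa\ \ge\ \frac{(\sqrt{\gamma^*}-\sqrt{\gamma_+})^2}{81s}-\frac{40s}{d-1}-\frac1{N-1}.
$$

### 3.1 Proof outline

For an encoder $f$, define the class mean, class variance and alignment error by
$$
m_b=\mathbb E_bf(X),\qquad V_b=1-\|m_b\|^2,\qquad \mathcal E_b=\mathbb E_b[1-G_0].
$$
The encoder is constant on class $b$ exactly when $V_b=0$. Applying Definition 2 to each coordinate gives $\mathcal E_b\ge\gamma_bV_b$.

We compare $f$ with the encoder that moves all of class $b$ to the point $(m_b,\sqrt{V_b})$, using one extra dimension. There are three steps.

- A stable encoder has nearly zero overall mean. This follows from a comparison with the orthogonal code.
- When the mean is small and $\gamma_->\gamma^*$, the move lowers the loss by at least a fixed multiple of $V_b$.
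- At a stable encoder, no move lowers the loss by more than $O(s^2/d)$ times its weighted squared length. This holds even for large moves into new dimensions. Our move has mean squared length $2V_b$ on class $b$.

Both of the last two bounds are proportional to $V_b$. For large $d$ they are compatible only if $V_b=0$.

## 4 A Comparison Inequality for Stable Encoders

This section uses neither Assumption 1 nor Assumption 2.

### 4.1 Formal statement

Let $g:\mathcal X\to\mathbb S^{k-1}$ be a competitor with $k\ge d$, and regard $\mathbb R^d$ as a subspace of $\mathbb R^k$. Put
$$
D(x)=\|g(x)-f(x)\|^2,\qquad \Gamma_j=2D(X)+D(X_0)+D(X_j)\in[0,16].
$$

**Theorem 2.** *If $f$ is stable in dimension $d$, then every competitor $g$ satisfies*
$$
L(f)\le L(g)+\mathbb E\log\Big(\pi^g_0+\sum_j\pi^g_je^{\lambda\Gamma_j}\Big).\tag{1}
$$
*In particular, if $16\lambda\le1$, then*
$$
L(f)\le L(g)+2\lambda\,\mathbb E\sum_j\pi^g_j\Gamma_j.\tag{2}
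$$

*Remark.* The weights on the right belong to the competitor. This matters because we can choose $g$ to have simple weights, whereas those of $f$ are unknown and may vary by factors exponential in $s$.

### 4.2 Stable encoders are nearly optimal

**Corollary 1.** *Let $L_{\rm opt}$ be the infimum of the loss over encoders of all dimensions. Every stable $f$ satisfies*
$$
L(f)\le L_{\rm opt}+\frac{16s^2+4s}{d-1}.
$$
*If $M<\infty$ and $16\lambda\le1$, then also $L(f)\le(1+16\lambda)L_{\rm opt}$.*

*Proof.* Place $g$ in a space orthogonal to $\mathbb R^d$, so that $\Gamma_j=8$. The first bound follows from (1). The second follows from (2), because $\sum_j\pi_j^g\le-\log\pi_0^g$ and $L(g)=\mathbb E[-\log\pi^g_0]$. ∎

*Remark.* For $d\ge s^2\ge1$, the order $s^2/d$ cannot be improved. Wang and Isola (2020, Theorem 1 and its proof) show that the uniform measure minimizes
$$
\mathcal U(\nu)=\int\log\Big(\int e^{s\langle y,y'\rangle}\,d\nu(y')\Big)d\nu(y)\tag{3}
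$$
among probability measures on $\mathbb S^{d-1}$. Since $\cosh z\ge1+z^2/2$, the minimum is at least $\log(1+s^2/(2d))$. Take $M=\infty$, $X_0=X$ and $\mu$ uniform. Every $d$-dimensional encoder then has loss at least $-s+\log(1+s^2/(2d))$. Orthonormal embeddings have loss tending to $-s$ as $|\mathcal X|\to\infty$.

### 4.3 Proof of Theorem 2

View $L$ as a function of the Gram kernel. Its first two derivatives at $G^f$ in a direction $H$ satisfy
$$
L'_f[H]=s\,\mathbb E\sum_j\pi_j(H_j-H_0),\qquad L''_f[H]\le s^2\,\mathbb E\sum_j\pi_j(H_j-H_0)^2.\tag{4}
$$
The inequality holds because $L''_f[H]/s^2$ is the expected variance of $(H_i)_{i=0}^M$ under $\pi$. Direct calculation also gives
$$
L(g)-L(f)=L'_f[G^g-G^f]+\mathbb E\,\mathrm{KL}(\pi^f\,\|\,\pi^g).\tag{5}
$$

For a tangent field $v$, the Gram kernel of $f_\epsilon$ is $G+\epsilon J^v+\epsilon^2Q^v+O(\epsilon^3)$, where
$$
\begin{aligned}
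J^v(x,x')&=\langle v(x),f(x')\rangle+\langle f(x),v(x')\rangle,\\
Q^v(x,x')&=\langle v(x),v(x')\rangle-\tfrac12\big(\|v(x)\|^2+\|v(x')\|^2\big)G(x,x').
\end{aligned}
$$
Stability therefore means that, for all $v$,
$$
L_f'[J^v]=0,\qquad L'_f[Q^v]+\tfrac12L''_f[J^v]\ge0.\tag{6}
$$

**Step 1: Removing the linear part.** Let $w=g-f$ and $T(x,x')=\langle w(x),w(x')\rangle$. Let $\Pi_x$ be the orthogonal projection onto $\{z\in\mathbb R^d:z\perp f(x)\}$, and put $v_0(x)=\Pi_xw(x)$. Since $\langle w(x),f(x)\rangle=-D(x)/2$, the projection of $w(x)$ onto $\mathbb R^d$ is $v_0(x)-D(x)f(x)/2$. Hence
$$
G^g-G=J^{v_0}+H,\qquad H(x,x')=T(x,x')-\tfrac12\big(D(x)+D(x')\big)G(x,x').
$$
By (6), $L'_f[G^g-G]=L'_f[H]$.

**Step 2: Averaging the second-order condition.** For $i\le d$ and $l\le k$, take the tangent field $v_{il}(x)=w_l(x)\Pi_xe_i$. We have $\operatorname{tr}\Pi_x=d-1$ and $\operatorname{tr}(\Pi_x\Pi_{x'})=d-2+G(x,x')^2$. With products taken entrywise, this gives
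$$
\sum_{i,l}Q^{v_{il}}=(d-1)H-(1-G^2)T.
$$
The last term has absolute value at most $(D(x)+D(x'))/2$. Moreover,
$$
\sum_{i,l}J^{v_{il}}(x,x')^2=\sum_l\big\|w_l(x)\Pi_xf(x')+w_l(x')\Pi_{x'}f(x)\big\|^2\le2\big(D(x)+D(x')\big).
$$
Substituting these bounds in (4) yields
$$
\big|L'_f[(1-G^2)T]\big|\le\frac s2\,\mathbb E\sum_j\pi_j\Gamma_j,\qquad \frac12\sum_{i,l}L''_f[J^{v_{il}}]\le2s^2\,\mathbb E\sum_j\pi_j\Gamma_j.
$$
Summing the inequality in (6) over $i,l$ and using Step 1, we obtain
$$
L'_f[G^g-G]\ge-\lambda\,\mathbb E\sum_j\pi_j\Gamma_j.
$$

**Step 3: Changing the weights.** By (5),
$$
L(f)-L(g)\le\mathbb E\Big[\sum_j\pi_j\lambda\Gamma_j-\mathrm{KL}(\pi\,\|\,\pi^g)\Big].
$$
The Gibbs variational inequality states that $\sum_{i}\pi_iz_i-\mathrm{KL}(\pi\|\pi^g)\le\log\sum_i\pi_i^ge^{z_i}$. Taking $z_0=0$ and $z_j=\lambda\Gamma_j$ proves (1). Then (2) follows from $\log(1+z)\le z$ and $e^z\le1+2z$ on $[0,1]$. ∎

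## 5 The Structure of the Stable Encoders

Assumptions 1 and 2 are now in force.

### 5.1 Comparison with the orthogonal code

Let $m$, $\bar V$ and $\bar{\mathcal E}$ be the averages of $m_b$, $V_b$ and $\mathcal E_b$ over the classes. Put $\Delta=L'_{f^*}[G-G^*]$.

**Lemma 1.** *Every encoder satisfies*
$$
\frac\Delta s\ge\alpha^*\bar{\mathcal E}-\beta^*\bar V+(\alpha^*-\beta^*)\frac{N\|m\|^2-1}{N-1}.\tag{7}
$$
*If $f$ is stable and $16\lambda\le1$, then*
$$
\Delta+\mathbb E\,\mathrm{KL}(\pi^*\|\pi)=L(f)-\ell^*\le16\lambda\alpha^*.\tag{8}
$$

*Proof.* By (4),
$$
\Delta/s=\mathbb E\sum_j\pi^*_j\big[(G_j-G_j^*)+(1-G_0)\big].
$$
The weights $\pi^*$ depend only on the labels and are invariant under permutations of the label values. Conditioning on the labels gives
$$
\frac\Delta s=\alpha^*\bar{\mathcal E}-\beta^*\bar V+\frac{\alpha^*-\beta^*}{N(N-1)}\sum_{b\ne b'}\langle m_b,m_{b'}\rangle .
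$$
The sum is at least $N^2\|m\|^2-N$, which proves (7). The equality in (8) is (5). The inequality is (2), with $f^*$ placed orthogonally to $\mathbb R^d$. ∎

### 5.2 Collapsing a class lowers the loss

Let $m_{-b}=(Nm-m_b)/(N-1)$ be the mean of $f$ outside class $b$, and put
$$
\theta=s\max_b\|m_{-b}\|.
$$
Fix $b$. For $y\in\mathbb R^d$ with $\|y\|\le1$, define $f^y:\mathcal X\to\mathbb S^d$ to equal $(y,\sqrt{1-\|y\|^2})$ on $\mathcal X_b$ and $(f,0)$ elsewhere.

Let $I=\{j\ge1:X_j\in\mathcal X_b\}$ and $K=|I|$. Sums over $j\notin I$ run over the remaining negatives. For anchors in class $b$, the relevant quantities are
$$
R(y)=\sum_{j\notin I}e^{s(\langle y,f(X_j)\rangle-1)},\qquad \varphi(y)=\mathbb E\log(1+K+R(y)),
$$
$$
\alpha(y)=\mathbb E\frac{K+R(y)}{1+K+R(y)},\qquad\beta(y)=\mathbb E\frac{K}{1+K+R(y)}.
$$
At $y=0$ they equal $R^*$, $\ell^*$, $\alpha^*$ and $\beta^*$. For anchors outside class $b$, put
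$$
A=e^{sG_0}+\sum_{j\notin I}e^{sG_j},\qquad
\psi(y)=N\,\mathbb E\Big[\mathbf 1\{X\notin\mathcal X_b\}\log\Big(1+\frac{Ke^{s\langle f(X),y\rangle}}A\Big)\Big].
$$
Separating the two kinds of anchor gives
$$
L(f^y)=\frac{\varphi(y)+\psi(y)}N+\text{a term that does not depend on }y.\tag{9}
$$

**Lemma 2.** *Every encoder satisfies*
$$
L(f)-L(f^{m_b})\ge\frac{s\alpha^*}N\big(e^{-\theta}\gamma_b-e^\theta\gamma^*\big)V_b.
$$

*Proof.* Suppose first that the anchor is outside class $b$. Condition on $I$, on $(X,X_0)$ and on the negatives outside class $b$. The loss is convex in $(f(X_j))_{j\in I}$, and each of these vectors has conditional mean $m_b$. By Jensen's inequality, passing to $f^{m_b}$ does not increase this part of the loss.

Now let the anchor be in class $b$, and write $t_i=1-G_i$ and $R=R(f(X))$. The loss is
$$
\log\Big(1+e^{st_0}\Big(R+\sum_{j\in I}e^{-st_j}\Big)\Big).
$$
For fixed $R$, this is convex in $(t_0,(t_j)_{j\in I})$. Its tangent plane at zero gives the lower bound
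$$
\log(1+K+R)+s\,\frac{(K+R)t_0-\sum_{j\in I}t_j}{1+K+R}.
$$
Given $X$, the variable $t_0$ is independent of the negatives. Given $X$ and $I$, each $t_j$ with $j\in I$ is independent of $R$ and has mean $u(X)=1-\langle f(X),m_b\rangle\ge0$. The expected loss of these anchors is therefore at least
$$
\mathbb E_b\,\varphi(f(X))+s\,\mathbb E_b\big[\alpha(f(X))\,t_0-\beta(f(X))\,u(X)\big].\tag{10}
$$
Since $\varphi$ is convex, the first term is at least $\varphi(m_b)$. This is the expected loss of the same anchors under $f^{m_b}$.

It remains to bound $\alpha$ and $\beta$. For $c\ge1$, the function $z\mapsto1/(c+e^{s(z-1)})$ is concave on $z\le1$. Indeed, its second derivative is $-s^2r(c-r)/(c+r)^3$, where $r=e^{s(z-1)}\le1$. Apply Jensen's inequality to the negatives outside class $b$, one at a time. As $s\langle y,m_{-b}\rangle\ge-\theta$, we get
$$
\mathbb E\Big[\frac1{1+K+R(y)}\,\Big|\,I\Big]\le\frac1{1+K+e^{-\theta}R^*}.
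$$
Thus $\alpha(y)\ge e^{-\theta}\alpha^*$ and $\beta(y)\le e^\theta\beta^*$ on the unit ball. Substitute these bounds in (10), and use $t_0\ge0$, $\mathbb E_bt_0\ge\gamma_bV_b$ and $\mathbb E_bu(X)=V_b$. ∎

### 5.3 Stability limits the gain

**Lemma 3.** *Let $f$ be stable, with $16\lambda\le1$ and $\theta\le1/4$. If $L(f^{m_b})\le L(f)$, then*
$$
L(f)-L(f^{m_b})\le\frac{s\alpha^*}N\cdot1056\,\lambda V_b.
$$

*Proof.* **Step 1: Applying Theorem 2.** Take $g=f^y$. The function $D$ vanishes outside class $b$ and has mean $\bar D=2(1-\langle m_b,y\rangle)$ on it.

Condition on all labels and on all sampled views outside class $b$. This determines $\pi^g$. If the anchor is in class $b$, then $\Gamma_j$ has conditional mean at most $4\bar D$. Otherwise its conditional mean is $\bar D\,\mathbf 1\{j\in I\}$, and
$$
\sum_{j\in I}\pi^g_j=\frac z{1+z}\le\log(1+z),\qquad z=\frac{Ke^{s\langle f(X),y\rangle}}A.
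$$
Hence (2) gives
$$
L(f)-L(f^y)\le\frac{16\lambda}N\big(1-\langle m_b,y\rangle\big)\big(\alpha(y)+\psi(y)\big).\tag{11}
$$
By the case $y=m_b$, it suffices to prove
$$
\alpha(m_b)+\psi(m_b)\le66\,s\alpha^*.\tag{12}
$$
The case $y=0$, together with (9) and $L(f^{m_b})\le L(f)$, gives
$$
\varphi(m_b)+\psi(m_b)\le\ell^*+\alpha^*+2\psi(0).\tag{13}
$$

**Step 2: Bounding $\psi(0)$.** Let $A_{-j}$ be $A$ with any contribution of index $j$ removed. It is independent of $X_j$, and it equals $A$ when $j\in I$. Since $\log(1+K/A)\le K\log(1+1/A)$ and $\mathbb P(j\in I)=1/N$,
$$
\psi(0)\le\sum_j\mathbb E\big[\mathbf 1\{X\notin\mathcal X_b\}\log(1+1/A_{-j})\big].
$$
Condition on $j\notin I$ and on all views other than $X_j$. By Jensen's inequality, the conditional mean of $\log(1+e^{sG_j}/A_{-j})$ is at least
$$
\log(1+e^{-\theta}/A_{-j})\ge e^{-\theta}\log(1+1/A_{-j}).
$$
For $j\notin I$, put $p_j=e^{sG_j}/A$, so that $\log(1+e^{sG_j}/A_{-j})=-\log(1-p_j)$. Using $\mathbb P(j\notin I)\ge1/2$ and $2e^\theta\le3$, we obtain
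$$
\psi(0)\le3\,\mathbb E\sum_{j\notin I}-\log(1-p_j).
$$

We bound the sum in two ways. First, it is at most $-\log(1-\sum_{j\notin I}p_j)=\log A-sG_0$, whose mean is at most $L(f)$. Second, the terms with $p_j\le1/2$ total at most $2$. There is at most one other term, and it is at most $\log(1+e^{2s})\le2s+1$. Therefore
$$
\psi(0)\le3\min\{L(f),5s\}.\tag{14}
$$

**Step 3: The case $\alpha^*\le1/2$.** Write $S=K+R^*=\sum_jk_j$, where the $k_j\in\{1,e^{-s}\}$ are independent. Let $n=\mathbb ES$. Then
$$
\alpha^*=\sum_j\mathbb E\frac{k_j}{1+S}\ge\sum_j\mathbb E[k_j]\,\mathbb E\frac1{2+S-k_j}\ge\frac n{2+n}.
$$
Thus $n\le2$ and $\ell^*\le n\le4\alpha^*$. By (8), $L(f)\le5\alpha^*$, so (14) gives $\psi(0)\le15\alpha^*$. Since $\alpha(y)\le\varphi(y)$, (13) gives $\alpha(m_b)+\psi(m_b)\le35\alpha^*$.

**Step 4: The case $\alpha^*>1/2$.** Jensen's inequality in the vectors $(f(X_j))_{j\notin I}$ gives
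$$
\varphi(m_b)\ge\mathbb E\log(1+K+e^{-\theta}R^*)\ge\ell^*-\theta.
$$
By (13) and (14), $\alpha(m_b)+\psi(m_b)\le2+\theta+30s\le66s\alpha^*$. So (12) holds in both cases. ∎

### 5.4 Proof of Theorem 1A

Let $f$ be stable. The hypotheses give $16\lambda\le1$ and $\alpha^*\bar{\mathcal E}\ge\beta^*\bar V$. Since $\gamma_-\le1$, they also give $1-\gamma^*\ge\delta/2$. By Lemma 1,
$$
\|m\|^2\le\frac1N+\frac{16\lambda}{s(1-\gamma^*)}\le\frac1N+\frac{160s}{\delta d}.
$$
As $\|m_{-b}\|\le2\|m\|+2/N$, it follows that
$$
\theta\le\frac{4s}{\sqrt N}+2\sqrt{\frac{160s^3}{\delta d}}\le\frac{30\delta}{\sqrt{c_0}}\le\frac\delta4.
$$
Hence $e^{2\theta}\le1+\delta$. For every class $b$,
$$
e^{-\theta}\gamma_b-e^\theta\gamma^*\ge e^{-1/4}\frac{c_0s^2}d>1056\,\lambda.
$$
Lemma 2 now shows that $L(f^{m_b})\le L(f)$, so Lemma 3 applies. The two lemmas contradict the strict inequality above unless $V_b=0$. ∎

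### 5.5 Proof of Theorem 1B

Let $f$ be stable, and let $U$ be the union of the classes on which it is constant. Thus $\mu(U)=1-\kappa$. Define $\zeta>0$ by
$$
\zeta^2=16\lambda+\frac s{N-1}+s\kappa.
$$
It suffices to show $\sqrt{\gamma^*}\le\sqrt{\gamma_+}+9\zeta$, since $16\lambda/s\le40s/(d-1)$. We may assume $\zeta\le1$, and then $16\lambda\le1$.

**Step 1: The weights are close to those of the code.** Since $\bar V\le\kappa$, Lemma 1 gives
$$
\frac\Delta s\ge-\alpha^*\Big(\kappa+\frac1{N-1}\Big)\ge-\alpha^*\zeta^2,\qquad \mathbb E\,\mathrm{KL}(\pi^*\|\pi)\le\alpha^*\zeta^2.\tag{15}
$$
Define
$$
\bar\alpha=\mathbb E\sum_j\pi_j,\qquad\bar\beta=\mathbb E\sum_j\pi_jG^*_j,\qquad\bar\nu=\mathbb E\sum_j\pi_j\mathbf 1\{X\notin U\text{ or }X_j\notin U\}.
$$
With $\pi^*$ in place of $\pi$, these quantities are $\alpha^*$, $\beta^*$ and at most $2\kappa\alpha^*$. We have $\sum_i(\sqrt{\pi_i}-\sqrt{\pi_i^*})^2\le\mathrm{KL}(\pi^*\|\pi)$. By the triangle inequality in $L^2$, the square root of each quantity therefore changes by at most $\zeta\sqrt{\alpha^*}$. Using $\kappa\le\zeta^2$, we get
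$$
\bar\alpha\le(1+\zeta)^2\alpha^*,\qquad\sqrt{\bar\beta/\alpha^*}\ge\sqrt{\gamma^*}-\zeta,\qquad\bar\nu\le6\zeta^2\alpha^*.\tag{16}
$$

**Step 2: Splitting the collapsed classes.** On each class in $U$, choose $h$ with mean zero, variance one and equality in Definition 2. This is possible because $\gamma_b<1$ and the class is finite. Set $h=0$ outside $U$. For $x\in\mathcal X_b$, define
$$
g(x)=\big(\cos(\epsilon h(x))f(x),\ \sin(\epsilon h(x))e_b\big)\in\mathbb R^d\oplus\mathbb R^N .
$$
Up to $O(\epsilon^4)$, we have $D=\epsilon^2h^2$. To the same order, the Gram kernel changes by $-\epsilon^2(h(x)-h(x'))^2/2$ within a class and by $-\epsilon^2(h(x)^2+h(x')^2)G(x,x')/2$ between classes.

The weights $\pi$ are determined by the labels and the sampled views outside $U$. Conditioning on these and using (4), we obtain
$$
\begin{aligned}
L(g)-L(f)&\le s\epsilon^2\,\mathbb E\sum_j\pi_j\Big(\gamma_+-G_j\frac{\mathbf 1_U(X)+\mathbf 1_U(X_j)}2\Big)+O(\epsilon^4)\\
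&\le s\epsilon^2\Big(\gamma_+\bar\alpha-\mathbb E\sum_j\pi_jG_j+\bar\nu\Big)+O(\epsilon^4).
\end{aligned}
$$
On the other hand, $\pi^g=\pi+O(\epsilon^2)$, so (2) gives $L(g)-L(f)\ge-8\lambda\epsilon^2\bar\alpha+O(\epsilon^4)$. Let $\epsilon\to0$ and use $8\lambda/s\le\zeta^2$. Then
$$
\mathbb E\sum_j\pi_jG_j\le(\gamma_++\zeta^2)\bar\alpha+\bar\nu.\tag{17}
$$

**Step 3: Conclusion.** Convexity in the Gram kernel gives $\Delta\le L'_f[G-G^*]$. Since $1-G_0\le2\cdot\mathbf 1\{X\notin U\}$, (4) implies
$$
\Delta/s\le\mathbb E\sum_j\pi_jG_j-\bar\beta+2\bar\nu .
$$
Together with (15)–(17), this yields
$$
\bar\beta/\alpha^*\le(\gamma_++\zeta^2)(1+\zeta)^2+19\zeta^2.
$$
Taking square roots and using (16) again,
$$
\sqrt{\gamma^*}\le\zeta+(\sqrt{\gamma_+}+\zeta)(1+\zeta)+\sqrt{19}\,\zeta\le\sqrt{\gamma_+}+9\zeta.\qquad∎
$$

## 6 Implications for Training

### 6.1 The number of bits

**Corollary 2.** *Suppose Assumptions 1 and 2 hold and all gaps equal $\gamma\in(0,1)$. Put $n_*=e^{1/\tau}(1-\gamma)/\gamma$. For each $\varepsilon\in(0,1)$ there is a constant $C$, depending only on $\gamma$ and $\varepsilon$, such that the following holds for all $M$, all $d\ge C\tau^{-3}$ and all $N\ge C\tau^{-2}$.*

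- *If $N-1\ge(1+\varepsilon)n_*$, every stable encoder is a function of the label.*
- *If $N-1\le(1-\varepsilon)n_*/2$, no stable encoder is a function of the label.*

*For $M=\infty$, the factor $1/2$ can be removed.*

*Proof.* Let $S'=k_2+\dots+k_M$, with $k_j$ as in Lemma 3. Conditioning on the first negative gives
$$
\beta^*=\frac MN\,\mathbb E\frac1{2+S'},\qquad\alpha^*-\beta^*=\frac{M(N-1)e^{-s}}N\,\mathbb E\frac1{1+e^{-s}+S'}.
$$
Hence
$$
\frac12\cdot\frac{e^s}{N-1}\le\frac{\gamma^*}{1-\gamma^*}\le\frac{e^s}{N-1}.\tag{18}
$$
For $M=\infty$, the upper bound is an equality by definition. In the first case, $\gamma-\gamma^*$ is therefore at least a positive number depending only on $\gamma$ and $\varepsilon$. In the second case, the same holds for $\gamma^*-\gamma$. Apply Theorem 1A with small $\delta$, or Theorem 1B. ∎

The critical number of bits is thus about
$$
\frac1{\tau\ln2}+\log_2\frac{1-\gamma}\gamma .
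$$
Going from one negative to infinitely many moves it by at most one bit, asymptotically. This is consistent with the weak dependence on batch size that Chen et al. (2021) report.

For class labels, we obtain collapse at every local minimum with arbitrarily many more classes than dimensions.

**Corollary 3.** *Suppose Assumptions 1 and 2 hold and the two views are independent given the class. If $N\ge\max\{e^s+1,\,4c_0s^2\}$ and $d\ge8c_0s^3$, then every stable encoder is constant on every class.*

*Proof.* Here $\gamma_-=1$, and (18) gives $\gamma^*\le1/2$. Apply Theorem 1A with $\delta=1/2$. ∎

### 6.2 Gradient flow

Equip $(\mathbb S^{d-1})^{\mathcal X}$ with the metric inherited from $L^2(\mu)$, and consider the flow $\dot f_t=-\operatorname{grad}L(f_t)$.

**Corollary 4.** *From almost every initialization, $f_t$ converges to a stable encoder. Under the hypotheses of Theorem 1A, the limit is a function of the label. Under those of Theorem 1B, it satisfies the stated lower bound on $\kappa$.*

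*Proof.* The gradient flow of a real-analytic function on a compact real-analytic Riemannian manifold converges to a critical point (Łojasiewicz, 1984).

We also use Theorem 2 of Lee et al. (2019). It concerns a $C^1$ self-map of a manifold whose differential is everywhere invertible. It states that only a null set of starting points converges, under iteration, to fixed points where the differential has an eigenvalue of modulus greater than one.

Apply this to the time-one map of the flow, which is a diffeomorphism. At a critical point its differential is $\exp(-\operatorname{Hess}L)$. This has an eigenvalue greater than one unless the point is stable. ∎

*Remark.* The results on stable encoders also apply to a $C^2$ parametrized encoder at any second-order stationary parameter where the differential of the parametrization is onto. By the chain rule, the encoder at such a parameter is stable.

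## 7 Discussion

We have located the threshold beyond which a shared label suppresses all other features at every local minimum. Above it, suppression requires neither an unlucky initialization nor a preference of the optimizer among equally good solutions.

The closest result on exact collapse is that of Awasthi et al. (2022). They prove that global minimizers are constant on disjoint classes when the views are independent given the class. They also modify one class at a time and use convexity in the Gram matrix, and Lemma 2 builds on these ideas. Our results allow correlated views, which is what produces a threshold, and they cover every second-order stationary point.

On feature suppression itself, Robinson et al. (2021) exhibit both suppressing and non-suppressing optima. Li et al. (2023) exhibit suppressing stationary points. Xue et al. (2023) analyze linear encoders under the spectral loss, and they conjecture that the simplicity bias of gradient descent makes it unlearn features within classes. Their conjecture concerns test data and a different loss. Corollary 4 shows that, for InfoNCE on the sphere, the landscape alone forces such unlearning on the views that enter the loss.

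Theorem 2 is related to work on low-rank factorization of semidefinite programs. For convex objectives, Journée et al. (2010) certify global optimality of rank-deficient local minima. For linear objectives, Mei et al. (2017) bound the relative error of local optima by $O(1/d)$, and McRae and Boumal (2024) prove exact synchronization on general graphs. Averaging the Hessian over projected constant vector fields, as in Step 2 of our proof, is a technique from this literature. Theorem 2 adds an error term that is quadratic in the displacement and weighted by the competitor's softmax. Landscape results for neural collapse, such as that of Zhu et al. (2021), assume more dimensions than classes. Lemma 2 shows that an unpenalized objective charges for a nuisance variable at a uniformly positive rate. Jordan et al. (2021) obtain exact zeros from a bound of this type in kernel feature selection, where they call it self-penalization.

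Several limitations remain. The constants are large and do not cover the embedding sizes used in practice. We do not know whether $\tau^{-3}$ is the best order for the dimension in Theorem 1A. Corollary 4 gives no convergence rate. Finally, we have assumed balanced and perfectly shared labels, and a restricted architecture may have additional local minima.

## References

Awasthi, P., Dikkala, N., and Kamath, P. (2022). Do more negative samples necessarily hurt in contrastive learning? *ICML*. arXiv:2205.01789.

Chen, T., Luo, C., and Li, L. (2021). Intriguing properties of contrastive losses. *NeurIPS*. arXiv:2011.02803.

Jordan, M. I., Liu, K., and Ruan, F. (2021). On the self-penalization phenomenon in feature selection. arXiv:2110.05852.

Journée, M., Bach, F., Absil, P.-A., and Sepulchre, R. (2010). Low-rank optimization on the cone of positive semidefinite matrices. *SIAM Journal on Optimization*, 20.

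Lee, J. D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M. I., and Recht, B. (2019). First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 176.

Li, T., et al. (2023). Addressing feature suppression in unsupervised visual representations. *WACV*. arXiv:2012.09962.

Łojasiewicz, S. (1984). Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria 1982–1983*, Università di Bologna.

McRae, A. D. and Boumal, N. (2024). Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. *SIAM Journal on Optimization*, 34.

Mei, S., Misiakiewicz, T., Montanari, A., and Oliveira, R. I. (2017). Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT*.

Robinson, J., Sun, L., Yu, K., Batmanghelich, K., Jegelka, S., and Sra, S. (2021). Can contrastive learning avoid shortcut solutions? *NeurIPS*. arXiv:2106.11230.

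van den Oord, A., Li, Y., and Vinyals, O. (2018). Representation learning with contrastive predictive coding. arXiv:1807.03748.

Wang, T. and Isola, P. (2020). Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*.

Xue, Y., Joshi, S., Gan, E., Chen, P.-Y., and Mirzasoleiman, B. (2023). Which features are learnt by contrastive learning? On the role of simplicity bias in class collapse and feature suppression. *ICML*. arXiv:2305.16536.

Zhu, Z., Ding, T., Zhou, J., Li, X., You, C., Sulam, J., and Qu, Q. (2021). A geometric analysis of neural collapse with unconstrained features. *NeurIPS*.

## A Infinitely Many Negatives

For $M=\infty$, index the negatives by $x'\in\mathcal X$, and set
$$
\pi_0=0,\qquad\pi_{x'}=\frac{\mu(x')e^{sG(X,x')}}{\sum_{x''}\mu(x'')e^{sG(X,x'')}}.
$$
Formulas (4) and (5) remain valid, so the proof of Theorem 2 is unchanged. In Lemma 1 and Theorem 1B, conditioning on the label of a negative becomes summation over its class. This works because $\pi_{x'}/\mu(x')$ is constant on any class on which the encoder is constant.

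For Lemmas 2 and 3, define
$$
R(y)=\sum_{x'\notin\mathcal X_b}\mu(x')e^{s(\langle y,f(x')\rangle-1)},\qquad A=\sum_{x'\notin\mathcal X_b}\mu(x')e^{sG(X,x')},
$$
$$
\varphi(y)=\log\big(1/N+R(y)\big),\qquad\alpha(y)=1,\qquad\beta(y)=\frac1{1+NR(y)}.
$$
Define $\psi$ as before, with $1/N$ in place of $K$. Then (9) holds. Jensen's inequality gives $R(y)\ge e^{-\theta}R(0)$ and $A\ge e^{-\theta}/2$. Consequently,
$$
\beta(y)\le e^\theta\beta^*,\qquad\varphi(y)\ge\ell^*-\theta,\qquad\psi(0)\le2e^\theta.\tag{19}
$$

For anchors outside class $b$, Jensen's inequality again shows that passing to $f^{m_b}$ does not increase the loss. For an anchor in class $b$, it shows that the loss is at least
$$
st_0+\log\big(R(f(X))+e^{-su(X)}/N\big)\ge\varphi(f(X))+st_0-s\beta(f(X))u(X).
$$
The last step uses the tangent line at $u=0$. This gives (10), and Lemma 2 follows from (19).

Step 1 of Lemma 3 is unchanged. Inequalities (13) and (19) give $\alpha(m_b)+\psi(m_b)\le2+\theta+4e^\theta\le8$, which implies (12). The proof of Theorem 1A now applies as written.

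## B A Counterexample on the Circle

Let $\mu$ be uniform on $\{1,\dots,N\}\times\mathbb Z_6$. The positive keeps the first coordinate. It changes the second by $0$, $1$ or $-1$, with probabilities $1/2$, $1/4$ and $1/4$. Every class has gap $1/4$.

**Proposition 1.** *Fix $s>0$, $d=2$ and $M=\infty$. For all sufficiently large $N$, the loss has a local minimizer that is injective on every class.*

*Proof.* Let $\omega_{b,z}$ be the counterclockwise angle from $f(b,z)$ to $f(b,z+1)$, and let $\nu_f$ be the law of $f(X)$. With $\mathcal U$ as in (3),
$$
L(f)=-s+\frac s{12N}\sum_{b,z}(1-\cos\omega_{b,z})+\mathcal U(\nu_f).
$$
Let $\Omega$ be the compact set of encoders with all $\omega_{b,z}\in[0,\pi/2]$ and $\sum_z\omega_{b,z}=2\pi$ for every $b$.

The function $1-\cos\omega$ is strictly convex on $[0,\pi/2]$. Each class therefore contributes at least $3$ to the sum, with equality only when all its angles are $\pi/3$. If one of its angles is $0$ or $\pi/2$, it contributes at least $3+c$ for an absolute constant $c>0$. Let $\mathcal U_0$ be the minimum of (3), which the uniform measure attains. An encoder in $\Omega$ with such an angle has loss at least
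$$
-\frac{3s}4+\mathcal U_0+\frac{sc}{12N}.
$$

Now place $(b,z)$ at angle $2\pi(z/6+b/(6N))$. This encoder lies in $\Omega$, and $\nu_f$ is uniform on a regular $6N$-gon. Equally spaced Riemann sums of a smooth periodic function have error $o(1/N)$, so its loss is $-3s/4+\mathcal U_0+o(1/N)$.

For large $N$, a minimizer over $\Omega$ therefore has all its angles in $(0,\pi/2)$. It is an interior point of $\Omega$, hence a local minimizer of $L$, and it is injective on every class. ∎
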